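# Wilks phenomenon without bandwidths: likelihood ratio tests for a monotone component of a shape-restricted additive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood ratio tests in additive models whose components are monotone, convex or concave and are fitted by least squares without smoothing parameters. The number of components is fixed, the components are bounded but need not be smooth, and the errors are i.i.d. and sub-Gaussian. The covariates may be dependent, provided that there is no concurvity and their pairwise copula densities are Hölder continuous of order 1/2. For the covariate of a convex or concave component we require Lipschitz continuity instead, and a marginal density bounded above and below.

We prove that each fitted component is within $O_P(n^{-1/2})$, in empirical $L_2$ norm, of the fit that would be computed if the other components were known. For a monotone component this leads to two Wilks theorems. Twice the log likelihood ratio for its significance is asymptotically $N(\log n,3\log n)$ under the null, and the test attains the minimax separation rate. The statistic for its value at a point where it is smooth and strictly increasing is asymptotically equivalent to the univariate statistic, so it has the Banerjee–Wellner limit under normal errors. The order 1/2 is sharp: for each smaller order there is a fixed null model in which the significance test rejects with probability tending to one.

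*Keywords:* Additive isotonic regression, Convex regression, Likelihood ratio, Loss function test, Oracle property, Wilks phenomenon

## 1 Introduction

Additive models describe a multivariate regression through functions of one variable. We observe an i.i.d. sample from

$$Y_i=\alpha_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $d\ge2$ and $E\,m_j(X_j)=0$. The basic inferential questions are whether a given component is present and how large it is.

Fan, Zhang and Zhang (2001) proposed to answer such questions by inserting smoothers into the likelihood ratio. The resulting generalized likelihood ratio (GLR) statistics have null limits free of nuisance parameters, which is called the Wilks phenomenon. Fan and Jiang (2005) established this for classical backfitting. Chatla (2022) treated simplified smooth backfitting and added the loss function (LF) test of Hong and Lee (2013). These tests need a bandwidth for every component, and their theory needs smooth nuisance components. Chatla's data analysis shows that the conclusion can change with the bandwidths.

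When the shapes of the components are known, no bandwidth is needed, because the maximum likelihood estimator exists (Bacchetti 1989; Meyer 2013; Chen and Samworth 2016). With one monotone component the likelihood ratio is well understood. See Robertson, Wright and Dykstra (1988) for the test of constancy, Wei, Wainwright and Guntuboyina (2019) for its rate optimality, and Banerjee and Wellner (2001) and Banerjee (2007) for pointwise hypotheses.

Less is known with several components. Under product designs there are oracle and adaptation results (Guntuboyina and Sen 2018; Han and Wellner 2018), and Ren (2026) gives tuning-free intervals on a fixed lattice. For dependent covariates the closest work is Mammen and Yu (2007). They assume differentiable monotone components with derivatives bounded away from zero. They show that, away from the boundary, each fitted component differs by $o_P(n^{-1/3})$ from the oracle fit that uses knowledge of the others.

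That result does not yield a significance test. Its assumptions exclude the null hypothesis, and the test responds to perturbations of size close to $n^{-1/2}$. A Wilks theorem therefore requires that nuisance fits with errors of order $n^{-1/3}$ affect the tested component only at nearly the parametric rate.

We prove that they do, under the assumptions listed in Section 4. The contributions are as follows.

- Theorem 1 is a root-$n$ oracle property for bounded monotone, convex or concave components. It also transfers pointwise limit theory to a convex component at a point of positive curvature.
- Theorems 2 and 3 establish the Wilks phenomenon for the significance of a monotone component and for its value at a regular point.
- Theorem 4 shows that the significance test attains the optimal separation rate $n^{-1/2}(\log n)^{1/4}$.
- Theorem 5 shows that the required smoothness of the design, Hölder order 1/2, cannot be lowered.

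Section 2 describes the estimator, Section 3 defines the statistics, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material, which follows the references.

## 2 Shape-Restricted Backfitting

For $u,v\in\mathbb R^n$ write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$, $\|u\|^2=\langle u,u\rangle$, $\|u\|_1=n^{-1}\sum_i|u_i|$ and $\|u\|_\infty=\max_i|u_i|$. Let $\bar u$ be the mean of $u$ and $u^\circ=u-\bar u$. The vectors $\mathbf y$, $\boldsymbol\epsilon$ and $\mathbf m_j$ have entries $Y_i$, $\epsilon_i$ and $m_j(X_{ij})$.

Each component is assigned one shape: nondecreasing, nonincreasing, convex or concave. Let $K_j$ be the cone of vectors $(f(X_{ij}))_{i\le n}$ with $f$ of the $j$th shape, and let $\Pi_j$ be the projection onto $K_j$. This projection preserves means and commutes with the addition of constants.

The estimator $(\hat m_1,\dots,\hat m_d)$ minimizes

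$$n\Big\|\mathbf y^\circ-\sum_j f_j\Big\|^2\quad\text{over } f_j\in K_j,\ \bar f_j=0.\tag{2}$$

A minimizer exists because the cones are polyhedral, and our results hold for every minimizer. Each minimizer satisfies the backfitting equations

$$\hat m_j=\Pi_j\Big(\mathbf y^\circ-\sum_{k\ne j}\hat m_k\Big),\qquad j=1,\dots,d.\tag{3}$$

An oracle who knows the intercept and the other components observes $\mathbf z_j=\mathbf m_j+\boldsymbol\epsilon$. The centered oracle fit is $\tilde m_j=\Pi_j\mathbf z_j^\circ$. Convex and concave fits are interpolated linearly between design points.

## 3 Proposed Test Statistics

In all testing problems the $d$th component is nondecreasing. The others may have any of the four shapes.

### 3.1 The Likelihood Ratio Tests

Consider

$$H_0:m_d=0\qquad\text{against}\qquad H_1:m_d\ne0.\tag{4}$$

Let $RSS_1$ be the minimum in (2), and let $RSS_0$ be the minimum subject to $f_d=0$. The log likelihood ratio under a working normal model is

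$$\lambda_n=\frac n2\log\frac{RSS_0}{RSS_1}.$$

With $\zeta_\alpha=\Phi^{-1}(1-\alpha)$, the test rejects when

$$2\lambda_n>\log n+\zeta_\alpha\sqrt{3\log n}.\tag{5}$$

For the hypothesis $m_d(x_0)=\theta$, let $K_\theta$ consist of those $f\in K_d$ with $f_i\le\theta$ when $X_{id}\le x_0$ and $f_i\ge\theta$ when $X_{id}>x_0$. Let $RSS_\theta$ be the minimum in (2) under the further constraint $f_d\in K_\theta$, and put

$$\lambda_n(\theta)=\frac n2\log\frac{RSS_\theta}{RSS_1}.$$

If $\Pi_\theta$ denotes the projection onto $K_\theta$, the corresponding univariate statistic for data $z$ is

$$T_\theta(z)=n\|z-\Pi_\theta z\|^2-n\|z-\Pi_dz\|^2.$$

### 3.2 The Loss Function Test

Let $\hat y^0$ and $\hat y^1$ be the fitted values under the two hypotheses in (4). For a loss function $L$, the LF statistic is

$$q_n=\frac{\sum_iL(\hat y_i^1-\hat y_i^0)}{RSS_1/n}.$$

## 4 Asymptotic Results

Fix $d$, $C_0<\infty$ and $\kappa>0$. Unless stated otherwise, the model may change with $n$, so the results are uniform over the following assumptions.

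**Assumption 1.** Each $X_j$ has a continuous distribution function $F_j$. With $U_j=F_j(X_j)$, each pair $(U_j,U_k)$, $j\ne k$, has a density $c_{jk}$ on $[0,1]^2$ such that
$$|c_{jk}(x,y)-c_{jk}(x',y')|\le C_0(|x-x'|+|y-y'|)^{1/2}.$$
If the $k$th shape is convex or concave, then in addition $X_k$ has a density on $[0,1]$ between $1/C_0$ and $C_0$, and every $c_{jk}(x,y)$ is $C_0$-Lipschitz in $y$.

**Assumption 2.** $\operatorname{var}\{\sum_jf_j(X_j)\}\ge\kappa\sum_j\operatorname{var}f_j(X_j)$ for all square-integrable $f_j$.

**Assumption 3.** Each $m_j$ has its assigned shape, and $|m_j|\le C_0$.

**Assumption 4.** The errors are i.i.d. and independent of the covariates, with mean zero, variance $\sigma^2\ge1/C_0$ and $E\exp(\epsilon^2/C_0)\le2$.

**Assumption 5.** The loss $L$ is fixed and locally bounded, and $L(z)=Mz^2+O(|z|^3)$ as $z\to0$, where $M>0$.

Assumption 2 excludes concurvity. The covariates need not have a $d$-dimensional density, and monotone components may have flat parts, jumps and singular parts.

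### 4.1 The Oracle Property

**Theorem 1.** *Under Assumptions 1–4, the following hold for each $j$.*

*(i) $\|\hat m_j-\tilde m_j\|=O_P(n^{-1/2})$.*

*(ii) There is a vector $b_j$ with $\|b_j\|_\infty=O_P(n^{-1/2})$ such that*
$$\|\hat m_j-\Pi_j(\mathbf z_j^\circ-b_j)\|=O_P(n^{-7/13}).$$

*(iii) Suppose that the $j$th shape is convex, that $m_j$ does not depend on $n$, and that $m_j''$ is continuous and positive near $x_0\in(0,1)$. Then $\hat m_j(x_0)-\tilde m_j(x_0)=o_P(n^{-2/5})$.*

**Remark 1.** By (i), each component inherits the adaptivity of the univariate estimator. For example, a monotone component with $k$ constant pieces has squared error $O_P(k\log n/n)$, however complicated the others are. By (iii), a convex component has the same pointwise limit law as its oracle. For the univariate limit theory see Groeneboom, Jongbloed and Wellner (2001).

### 4.2 Asymptotic Null Distributions

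**Theorem 2 (significance).** *Under Assumptions 1–4 and $H_0$,*
$$2\lambda_n=\frac{n\|\tilde m_d\|^2}{\sigma^2}+O_P(1)\qquad\text{and}\qquad\frac{2\lambda_n-\log n}{\sqrt{3\log n}}\xrightarrow{d}N(0,1).$$
*If Assumption 5 also holds, then $q_n/M=2\lambda_n+O_P(1)$, so $q_n/M$ has the same limit.*

**Remark 2.** In the form usual for GLR statistics, $\frac43\lambda_n$ is asymptotically $\chi^2$ with $\frac23\log n$ degrees of freedom. These constants do not involve the design, the nuisance components, their number or the error law.

**Theorem 3 (value at a point).** *Let Assumptions 1–4 hold, with $m_d$ and $F_d$ not depending on $n$. Suppose that near $x_0$ the covariate $X_d$ has a positive continuous density and $m_d$ has a positive continuous derivative. If $\theta=m_d(x_0)$, then*
$$2\lambda_n(\theta)=T_\theta(\mathbf z_d)/\sigma^2+o_P(1).$$

**Remark 3.** For normal errors and under these local conditions, Banerjee (2007) shows that $T_\theta(\mathbf z_d)/\sigma^2$ converges in distribution to the parameter-free law $\mathbb D$ of Banerjee and Wellner (2001). Inverting $\lambda_n(\theta)$ then gives asymptotically exact confidence sets for $m_d(x_0)$. No derivative or density has to be estimated.

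### 4.3 Power of the Likelihood Ratio Test

For $u>0$, consider the alternatives

$$n\,E\,m_d^2(X_d)\ge u\,\sigma^2\sqrt{3\log n}.\tag{6}$$

**Theorem 4.** *(i) Under Assumptions 1–4 and (6), the test (5) has power at least $\Phi(\kappa u-\zeta_\alpha)-o(1)$.*

*(ii) For every $\beta>\alpha$ there is $u>0$ such that every level-$\alpha$ test has worst-case power at most $\beta+o(1)$ over the bounded nondecreasing alternatives (6). This holds even with independent uniform covariates, standard normal errors and $m_1=\dots=m_{d-1}=0$.*

**Remark 4.** Part (ii) is a random-design version of a lower bound of Wei et al. (2019), included for completeness. Part (i) shows that the nuisance components cost nothing in rate.

### 4.4 Sharpness of the Design Condition

**Theorem 5.** *For each $\gamma\in(0,1/2)$ there is a model with $d=2$, not depending on $n$, with the following properties. Both shapes are nondecreasing, $m_2=0$, the errors are standard normal, and Assumptions 2–4 hold. The covariates have uniform marginals and a joint density between $1/2$ and $3/2$ that is Hölder continuous of order $\gamma$. For some $c>0$,*
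$$P\big(\lambda_n\ge n^c,\ \ n\|\hat m_2-\tilde m_2\|^2\ge n^c\big)\to1.$$

Thus below order 1/2 both the Wilks phenomenon of Theorem 2 and the root-$n$ oracle property can fail by a power of $n$.

## 5 Summary and Conclusions

Under Assumptions 1–4, the ordinary likelihood ratio for a monotone additive component has the two properties that motivate GLR tests: a nuisance-free null limit and the optimal separation rate. It needs no bandwidths and no smoothness of the nuisance components. What it does need is some smoothness of the design, and for monotone models the threshold on the Hölder scale is exactly 1/2.

The results have limits. Assumption 1 forces bounded copula densities, so it excludes the Gaussian copula with nonzero correlation. The effective degrees of freedom in Theorem 2 grow only logarithmically, so the normal approximation should be expected to improve slowly. We have not studied it numerically. Tests of a convex component and generalized additive models are not treated.

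## References

Abramson, J., Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20.

Arratia, R., Barbour, A. D., Tavaré, S. (1992). Poisson process approximations for the Ewens sampling formula. *Ann. Appl. Probab.* 2.

Bacchetti, P. (1989). Additive isotonic models. *J. Amer. Statist. Assoc.* 84.

Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* 35.

Banerjee, M., Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* 29.

Chatla, S. B. (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

Chen, Y., Samworth, R. J. (2016). Generalized additive and index models with shape constraints. *J. R. Stat. Soc. B* 78.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14.

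Dümbgen, L., Rufibach, K., Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* 55.

Fan, J., Jiang, J. (2005). Nonparametric inferences for additive models. *J. Amer. Statist. Assoc.* 100.

Fan, J., Zhang, C., Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29.

Groeneboom, P., Jongbloed, G., Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* 29.

Guntuboyina, A., Sen, B. (2018). Nonparametric shape-restricted regression. *Statist. Sci.* 33.

Han, Q., Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv preprint.

Hong, Y., Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. *Ann. Statist.* 41.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

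Mammen, E., Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* 55.

Meyer, M. C. (2013). Semi-parametric additive constrained regression. *J. Nonparametr. Stat.* 25.

Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Robertson, T., Wright, F. T., Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Wei, Y., Wainwright, M. J., Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.

---

# Supplementary Material

## S1 Notation

Write $\ell=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$, so $\ell^C$ is some fixed power of $\ell$. The arguments that use a particular shape are univariate. By a change of sign, it suffices to give them for nondecreasing and convex shapes.

A *$j$-interval* is a set of observations with consecutive $X_j$-ranks. When one covariate is under discussion, observations are indexed by rank. For $u\in\mathbb R^n$, let $u^{[j]}$ be the step function that equals, on $((i-1)/n,i/n]$, the entry of $u$ with $X_j$-rank $i$. Let $V_j(u)$ be $\|u\|_\infty$ plus the total variation of $u^{[j]}$. Define

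$$\mathcal C_{jk}(u,v)=\iint u^{[j]}(x)v^{[k]}(y)c_{jk}(x,y)\,dx\,dy,\qquad
\|u\|_{*j}=\max_{j\text{-intervals }I}\frac{|\sum_{i\in I}u_i|}{\sqrt{\#I}}.$$

Then $|\mathcal C_{jk}(u,v)|\le C\|u\|_1\|v\|_1$ and $\|u\|_\infty\le\|u\|_{*j}\le\sqrt n\|u\|$. We drop the index $j$ when it is clear.

By exponential inequalities and a union bound, the following event has probability tending to one. We use it without further comment.

> For every $j$, $\|\boldsymbol\epsilon\|_{*j}\le C\sqrt\ell$, and each subinterval of $[0,1]$ of length $t\ge\ell^2/n$ contains between $nt/2$ and $2nt$ of the $U_{ij}$.

Arranging the $|u_i|$ in decreasing order and applying the Cauchy–Schwarz inequality gives

$$\int_0^\infty\sqrt{\#\{i:|u_i|>t\}}\,dt\le\sum_i|u|_{(i)}i^{-1/2}\le C\sqrt\ell\,\Big(\sum_iu_i^2\Big)^{1/2}.\tag{S1}$$

Suppose that for every $t>0$ the sets $\{u>t\}$ and $\{u<-t\}$ are unions of at most two intervals. Integrating over levels, we obtain for every $e\in\mathbb R^n$

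$$\Big|\sum_ie_iu_i\Big|\le C\sqrt\ell\,\|e\|_*\Big(\sum_iu_i^2\Big)^{1/2}.\tag{S2}$$

We use standard facts about the isotonic fit $\Pi z$ (Robertson et al. 1988, Chapter 1).

- Its partial sums form the greatest convex minorant of the partial sums of $z$.
- Hence $G_i=\sum_{l\le i}(z-\Pi z)_l\ge0$, with equality at $i=0$, at $i=n$, and wherever $\Pi z$ jumps.
- $(\Pi z)_i=\min_{b\ge i}\max_{a\le i}\bar z_{[a,b]}=\max_{a\le i}\min_{b\ge i}\bar z_{[a,b]}$. In particular, $\Pi$ is a contraction for $\|\cdot\|_\infty$.

## S2 Required Lemmas

The first two lemmas concern univariate fits. They are in the spirit of Marshall's lemma and of its convex version in Dümbgen, Rufibach and Wellner (2007).

**Lemma 1.** *If $m\in K_j$, $z=m+e$ and $\Delta=\Pi_jz-m$, then $\|\Delta\|_*\le C\sqrt\ell\,\|e\|_*$.*

*Proof. Monotone case.* Let $I=[a,b]$, let $[a',a'']$ be the level set of $\Pi z$ containing $a$, and put $b'=\min(b,a'')$. Since $G_{a'-1}=0\le G_{b'}$ and $m$ is nondecreasing,
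$$(\Pi z)_a\le\bar z_{[a',b']}\le\bar m_{[a,b']}+\|e\|_*(b'-a+1)^{-1/2}.$$
If $b>b'$, then $\sum_{(b',b]}\Delta=\sum_{(b',b]}e-G_b\le\sum_{(b',b]}e$. Hence $\sum_I\Delta\le2\|e\|_*\sqrt{\#I}$. The lower bound is symmetric.

*Convex case.* Let $x_1<\dots<x_n$ be the design points, and put $r=z-\Pi z$, $G_i=\sum_{l\le i}r_l$ and
$$R_i=\sum_lr_l(x_i-x_l)_+=\sum_{l<i}G_l(x_{l+1}-x_l).$$
Call the kinks of $\Pi z$, together with $1$ and $n$, its knots. The optimality conditions give $G_n=0$ and $R_i\le0$, with equality at knots.

At a knot $\tau$ we therefore have $G_{\tau-1}\ge0\ge G_\tau$. So $G_\tau=w_\tau r_\tau$ for some $w_\tau\in[0,1]$, and we may take $w_1=1$ and $w_n=0$. For consecutive knots $\tau<\tau'$, put $\omega_\tau=w_\tau$, $\omega_{\tau'}=1-w_{\tau'}$, and $\omega_l=1$ in between. Summing over the block $[\tau,\tau']$ gives
$$\sum\omega_lr_l=0,\qquad\sum\omega_lr_l(x_i-x_l)_+=R_i\le0\quad(\tau\le i\le\tau'),$$
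with equality at $i=\tau'$. Hence $\sum\omega_lr_lg_l\le0$ for every $g$ that is convex on the block.

The fit is affine on the block, so $\Delta$ is concave there. Taking $g=-\Delta$ and using $r=e-\Delta$, we get $\sum\omega\Delta^2\le\sum\omega e\Delta$. Apply (S2) to the interior terms and $|e_l|\le\|e\|_*$ to the two end terms. This yields $\sum\omega\Delta^2\le C\ell\|e\|_*^2$.

Every knot has weight at least $1/2$ in one of its blocks, so the same bound holds without weights. In particular $|G_\tau|\le|r_\tau|\le C\sqrt\ell\|e\|_*$ at knots. Now split an interval $I$ at its first and last knots. Between them, $\sum\Delta$ differs from $\sum e$ by two values of $G$ at knots. The remaining parts lie within single blocks, and there the Cauchy–Schwarz inequality applies. ∎

From now on, $\Delta_k=\tilde m_k-\mathbf m_k^\circ$.

**Lemma 2.** *For $j\ne k$,*
$$\sup_x\Big|\int c_{jk}(x,y)\Delta_k^{[k]}(y)\,dy\Big|=O_P(n^{-1/2}).$$

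*Proof.* Condition on the design and index by $X_k$-rank. Write $m=\mathbf m_k$, $z=\mathbf z_k$ and $\delta=\Pi z-m=\Delta_k+\bar\epsilon$. Let $a_i(x)$ be the average of $c_{jk}(x,\cdot)$ over $((i-1)/n,i/n]$. It suffices to show that $\sup_x|\sum_ia_i(x)\delta_i|=O_P(\sqrt n)$.

*Monotone case.* Set $m_i=-\infty$ for $i<1$ and $m_i=+\infty$ for $i>n$. Let $h_i$ be the least integer $h\ge1$ with $\sqrt h\,(m_{i+h}-m_{i-h})\ge1$. Then $|h_{i+1}-h_i|\le1$ and $h_i\le\min(i,n+1-i)$. We claim that

$$E\delta_i^4\le Ch_i^{-2},\qquad EG_i\le Ch_i^{1/2}.\tag{S3}$$

For the first bound, take $b=i+h_i-1$ in the min–max formula. This gives $\delta_i\le Ch_i^{-1/2}+\max_{a\le i}\bar\epsilon_{[a,b]}$. These averages have at least $h_i$ terms and form a reverse martingale. Doob's inequality bounds the fourth moment of their maximal modulus by $Ch_i^{-2}$. The other side is symmetric.

For the second bound, put $h=h_i$ and $\eta=1/(2\sqrt h)$. Choose $s$ with
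$$m_i\in[s-\eta,s+\eta]\subset[m_{i-h},m_{i+h}].$$
The convex minorant lies above every line of slope $s$ that lies below the partial sums. Therefore
$$G_i\le\max\Big\{\max_{v\ge i}\sum_{i<l\le v}(s-z_l),\ \max_{v\le i}\sum_{v<l\le i}(z_l-s)\Big\}.$$
Each of these sums has mean at most $\sqrt h-\eta|v-i|$. A random walk with drift $-\eta$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$ (Kingman 1962). This proves (S3).

Partition $\{1,\dots,n\}$ into consecutive intervals $I_r=[t_r,t_{r+1})$, where $t_1=1$ and $\#I_r=\lceil h_{t_r}/2\rceil$. On $I_r$ we have $h_i\asymp\#I_r$. Put $a'_i=a_{t_r}$ for $i\in I_r$. Summation by parts gives
$$\sum_ia_i\delta_i=\sum_i(a_i-a_i')\delta_i+\sum_rG_{t_{r+1}-1}(a_{t_{r+1}}-a_{t_r})+\sum_ia_i'\epsilon_i,$$
where the term of the last interval in the middle sum is absent because $G_n=0$.

Since $|a_i-a_l|\le C_0(|i-l|/n)^{1/2}$, the first two sums are bounded, for all $x$ at once, by
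$$C_0n^{-1/2}\sum_r(\#I_r)^{1/2}\Big(\sum_{i\in I_r}|\delta_i|+G_{t_{r+1}-1}\Big).$$
By (S3), this has mean at most $Cn^{-1/2}\sum_r\#I_r=C\sqrt n$. Finally, the process $n^{-1/2}\sum_ia_i'(x)\epsilon_i$ is sub-Gaussian for the metric $C|x-x'|^{1/2}$. Its supremum is $O_P(1)$ by Dudley's inequality.

*Convex case.* Here $a_i(x)$ has bounded variation in $i$, uniformly in $x$. So it suffices to show that $S_i=\sum_{l\le i}\delta_l$ satisfies $\max_i|S_i|=O_P(\sqrt n)$. Put
$$e^*=\max_i\Big|\sum_{l\le i}\epsilon_l\Big|+\ell^5=O_P(\sqrt n).$$
By the proof of Lemma 1, $\|\delta\|_\infty\le C\ell$, and $|S_\tau|\le e^*$ at every knot.

Suppose that $S$ attains its minimum at an index $i$ strictly between consecutive knots $\tau<\tau'$. If $i-\tau<\ell^3$, then $S_i\ge-2e^*$.

Otherwise, note that $\delta_i\le0\le\delta_{i+1}$. By concavity, $\delta$ is nondecreasing on $[\tau,i]$. Hence
$$S_l\le S_\tau+\frac{l-\tau}{i-\tau}(S_i-S_\tau),\qquad\tau\le l<i.$$
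Average this inequality with weights $x_{l+1}-x_l$. Since $R_i\le R_\tau$, the average of the left side is at least $-e^*$. The upper half of the indices carries a fixed fraction of the weight. Thus $-e^*\le S_\tau+c(S_i-S_\tau)$, and $S_i\ge-Ce^*$. Reversing the covariate gives the upper bound. ∎

The next lemma compares empirical and population inner products for functions of different covariates.

**Lemma 3.** *With probability tending to one, for all $j\ne k$ and all $u,v\in\mathbb R^n$,*

$$\begin{aligned}|\langle u,v\rangle-\mathcal C_{jk}(u,v)|\le C\ell\Big[\,&n^{-1/2}\{V_j(u)\|u\|\}^{1/2}\|v\|+n^{-1/2}\{V_k(v)\|v\|\}^{1/2}\|u\|\\&+n^{-1}\{V_j(u)\|v\|_\infty+V_k(v)\|u\|_\infty\}+n^{-1/4}\|u\|\|v\|\Big].\end{aligned}$$

*Proof. Indicators.* Let $A$ consist of $N_A\ge1$ maximal $j$-intervals and $B$ of $N_B\ge1$ maximal $k$-intervals. Put $a=\#A/n$, $b=\#B/n$ and $\tau=(N_A+N_B)\ell/n$. We first show that

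$$|\langle1_A,1_B\rangle-\mathcal C_{jk}(1_A,1_B)|\le C\{\sqrt{ab\tau}+\tau+(\ell/n)^{1/4}ab\}.\tag{S4}$$

We may assume $\tau\le1$. Cut $(0,1]$ into $n^3$ equal cells. With probability tending to one, no cell contains two observations of the same coordinate.

Let $P$ and $P_n$ be the population and empirical laws of $(U_j,U_k)$. There are at most $n^{8N}$ pairs $A',B'$ of unions of grid intervals with $N$ intervals in total. By Bernstein's inequality and a union bound, with probability tending to one,

$$|(P_n-P)(A'\times B')|\le C\{(|A'||B'|N\ell/n)^{1/2}+N\ell/n\}\tag{S5}$$

for all such pairs and all $N$.

Cover each maximal interval $I$ of $A$ by the shortest grid interval $I'$, and let $A'$ be the union of these covers. Compare $I'$ with the support of $1_I^{[j]}$. By (S5) with $B'=(0,1]$, their left endpoints differ by at most $C\sqrt{\ell/n}$, and their lengths differ by at most $C(\sqrt{\ell\,\#I}+\ell)/n$. By the Cauchy–Schwarz inequality, the differences in length sum to at most $C(\sqrt{a\tau}+\tau)$. In particular $|A'|\le C(a+\tau)$.

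Define $B'$ in the same way, so that $P_n(A'\times B')=\langle1_A,1_B\rangle$. Translating the intervals and using Assumption 1 gives
$$|P(A'\times B')-\mathcal C_{jk}(1_A,1_B)|\le C\{(\ell/n)^{1/4}ab+(\sqrt{a\tau}+\tau)(b+\tau)+(\sqrt{b\tau}+\tau)(a+\tau)\}.$$
Together with (S5), this proves (S4).

*General vectors.* By splitting into positive and negative parts, assume $u,v\ge0$. Apply (S4) to $A_s=\{u>s\}$ and $B_t=\{v>t\}$, with proportions $a_s$ and $b_t$. Integrate over $0<s<\|u\|_\infty$ and $0<t<\|v\|_\infty$. We have
$$\int N_{A_s}ds\le V_j(u),\qquad\int\sqrt{a_sN_{A_s}}\,ds\le\{\|u\|_1V_j(u)\}^{1/2},\qquad\int\sqrt{b_t}\,dt\le C\sqrt\ell\,\|v\|,$$
the last by (S1). These bounds and their symmetric versions give the lemma. ∎

For a constant $p\ge2$, define
$$\mathcal N_j=\{f\in K_j:\|f-\mathbf m_j\|_{*j}\le\ell^p\},\qquad\mathcal G_j=\{(f-g)1_I:\ f,g\in\mathcal N_j,\ I\text{ a }j\text{-interval}\}.$$
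By Lemma 1, both $\mathbf m_j^\circ$ and $\tilde m_j$ belong to $\mathcal N_j$ with probability tending to one. In each application below, $p$ is taken large enough.

**Lemma 4.** *For each fixed $p\ge2$, the following hold with probability tending to one.*

*(a) Every $v\in\mathcal G_k$ has $\|v\|\le\ell^Cn^{-1/3}$ and $V_k(v)\le\ell^C$.*

*(b) If $j\ne k$, $u\in\mathcal G_j$, $v\in\mathcal G_k$ and $\|u\|\le\ell^pn^{-1/2}$, then*
$$|\langle u,v\rangle-\mathcal C_{jk}(u,v)|\le n^{-14/13}.$$

*(c) If $u_j\in\mathcal G_j$, $\bar u_j=0$ and $\|u_j\|\le\ell^pn^{-1/2}$ for all $j$, then*
$$\Big\|\sum_ju_j\Big\|^2\ge\kappa\sum_j\|u_j\|^2-d^2n^{-14/13}.$$

*Proof.* We first construct a nonrandom envelope. Let $\mu=m_j\circ F_j^{-1}$, and let $\nu(x)$ be the variation of $\mu$ on $(0,x]$. Set $\nu=-\infty$ on $(-\infty,0]$ and $\nu=+\infty$ on $[1,\infty)$. Define
$$h(x)=\inf\{h>0:\sqrt{nh}\,[\nu(x+h)-\nu(x-h)]\ge1\},\qquad H_j(x)=\frac{\ell^{p+2}}{\sqrt{1+nh(x)}}.$$
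We claim that $|f_i-m_j(X_{ij})|\le H_j(U_{ij})$ for all $f\in\mathcal N_j$ and all $i$.

Put $x=U_{ij}$ and $h=h(x)$. If $nh<\ell^3$, the claim follows from $\|f-\mathbf m_j\|_\infty\le\ell^p$.

Otherwise, consider any subinterval of $[x-h/2,x+h/2]$ of length $h/8$. The average of $f$ over its observations is within $\eta=C\ell^p(nh)^{-1/2}$ of $\mu(x)$. So it contains a point with $f\le\mu(x)+\eta$ and a point with $f\ge\mu(x)-\eta$. Points on both sides of $x$ then give the claim for monotone $f$, and the upper bound for convex $f$.

For the convex lower bound, take a point of $[x+h/8,x+h/4]$ with $f\ge\mu(x)-\eta$ and a point of $[x+3h/8,x+h/2]$ with $f\le\mu(x)+\eta$. Extrapolating their chord gives $f_i\ge\mu(x)-C\eta$, because $F_j$ is bi-Lipschitz. This proves the claim.

Next, $\int_t^{1-t}[\nu(x+t)-\nu(x-t)]\,dx\le Ct$. By Markov's inequality, $\{h<t\}$ has measure at most $2t+Ct\sqrt{nt}$. Hence $\{H_j>a\}$ has measure at most $\ell^C/(na^3)$ for every $a>0$, and

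$$\int H_j^2\le\ell^Cn^{-2/3},\qquad\int H_j\,1\{H_j>a\}\le\frac{\ell^C}{na^2}.\tag{S6}$$

The norm bound in (a) follows by Markov's inequality. The variation bound holds because $V_j(f)\le5\|f\|_\infty$ for $f\in K_j$.

For (b), put $a=n^{-1/9}$ and clip $u$ and $v$ to $[-2a,2a]$. Clipping does not increase norms or variations. For the clipped vectors, Lemma 3 gives the bound
$$\ell^C\big(n^{-13/12}+n^{-7/6}+n^{-10/9}+n^{-13/12}\big).$$
Clipping changes a product of entries by at most $4H_jH_k(1\{H_j>a\}+1\{H_k>a\})$. We use (S6), the boundedness of $c_{jk}$ and Markov's inequality. With probability tending to one, both $\langle u,v\rangle$ and $\mathcal C_{jk}(u,v)$ change by at most
$$\ell^Cn^{-1/3}/(na^2)=\ell^Cn^{-10/9},$$
uniformly in $u$ and $v$. All these terms are $o(n^{-14/13})$.

For (c), note that
$$\sum_j\|u_j\|^2+\sum_{j\ne k}\mathcal C_{jk}(u_j,u_k)$$
is the variance of $\sum_ju_j^{[j]}(U_j)$ for an independent draw of the covariates. Apply Assumption 2 and (b). ∎

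## S3 Proofs of the Theorems

Lemmas 2 and 4(b) give the estimate on which the proofs rest. Uniformly over $u\in\mathcal G_j$ with $\|u\|\le\ell^pn^{-1/2}$, and for $k\ne j$,

$$|\langle u,\Delta_k\rangle|\le O_P(n^{-1/2})\|u\|_1+o_P(n^{-1}).\tag{S7}$$

### Proof of Theorem 1

*(i)* Put $r=\boldsymbol\epsilon^\circ-\sum_k\Delta_k$. Write a feasible point of (2) as $f_j=\tilde m_j+D_j$, and let $|D|^2=\sum_j\|D_j\|^2$. The criterion, divided by $n$, is $Q(D)=\|r-\sum_jD_j\|^2$.

For each $j$ we have $r=(\mathbf z_j^\circ-\tilde m_j)-\sum_{k\ne j}\Delta_k$, and $\langle\mathbf z_j^\circ-\tilde m_j,D_j\rangle\le0$ by the projection inequality. So by (S7), uniformly on $|D|\le\ell n^{-1/2}$,

$$\Big\langle r,\sum_jD_j\Big\rangle\le O_P(n^{-1/2})|D|+o_P(n^{-1}).\tag{S8}$$

With Lemma 4(c), this gives
$$Q(D)-Q(0)\ge\kappa|D|^2-O_P(n^{-1/2})|D|-o_P(n^{-1}).$$
With probability tending to one, the right side is positive when $|D|=\ell n^{-1/2}$. By convexity, every minimizer then lies inside this ball. There the inequality forces $|D|=O_P(n^{-1/2})$. It also shows that

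$$RSS_1=n\Big\|\boldsymbol\epsilon^\circ-\sum_k\Delta_k\Big\|^2+O_P(1),\qquad RSS_1/n=\sigma^2+O_P(n^{-1/4}),\tag{S9}$$

where the second statement uses Lemma 4(a).

*(ii)* Put $w_j=\sum_{k\ne j}(\hat m_k-\mathbf m_k^\circ)$. By (3), $\hat m_j=\Pi_j(\mathbf z_j^\circ-w_j)$. Define $b_j$ by
$$\langle u,b_j\rangle=\sum_{k\ne j}\mathcal C_{jk}(u,\hat m_k-\mathbf m_k^\circ)\qquad\text{for all }u.$$
Lemma 2 and part (i) give $\|b_j\|_\infty=O_P(n^{-1/2})$.

The vector $u=\hat m_j-\Pi_j(\mathbf z_j^\circ-b_j)$ has norm $O_P(n^{-1/2})$, and it belongs to $\mathcal G_j$ with probability tending to one. Projections onto convex sets are firmly nonexpansive. Hence, by Lemma 4(b),
$$\|u\|^2\le\langle u,b_j-w_j\rangle\le d\,n^{-14/13}.$$

*(iii)* The path $f_t=\Pi_j(\mathbf z_j^\circ-tb_j)$, $0\le t\le1$, is continuous and piecewise linear in $t$. Its derivative is $-P_tb_j$, where $P_t$ projects onto the linear splines with the knots of $f_t$. With probability tending to one, $\hat m_j$ and all the $f_t$ lie in $\mathcal N_j$ with $p=2$.

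On an interval of length $h$ near $x_0$, any affine function differs from $m_j$ by at least $ch^2$, with constant sign, on a subinterval of length $ch$. For $h=\ell n^{-1/5}$ this is incompatible with membership in $\mathcal N_j$. So every such interval contains a knot of every $f_t$.

We now use the decay of inverses of band matrices, as in Demko (1977). The Gram matrix $\Gamma$ of the normalized hat basis is tridiagonal, and its spectrum lies in $[c\ell^{-3},2]$. The upper bound holds because at most two hat functions overlap.

For the lower bound, consider an affine function with end values $s,s'$ on a block of $k$ design points. Its sum of squares is at least $c\ell^{-3}k(s^2+s'^2)$. If $k\le\ell^3$, this follows from the two endpoints. Otherwise it follows from the quarter of the block next to the end value of larger modulus. Summing over blocks gives the bound on the spectrum.

Let $W$ and $W'$ be the observations within $n^{-1/6}$ and $2n^{-1/6}$ of $x_0$. At least $cn^{1/30}/\ell$ knots separate $W$ from the complement of $W'$. In the expansion $\Gamma^{-1}=\frac12\sum_{k\ge0}(I-\Gamma/2)^k$, only powers of at least this order connect the two sets. Therefore, uniformly in $t$,
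$$\|1_WP_tb_j\|\le\|1_{W'}b_j\|+n^{-1}\|b_j\|=O_P(n^{-7/12}).$$
With (ii), this gives $\|(\hat m_j-\tilde m_j)1_W\|=O_P(n^{-7/13})$.

Finally, subtract from $f\in\mathcal N_j$ the tangent of $m_j$ at $x_0$. The result is convex, and its averages over intervals of length $n^{-1/5}$ within $4n^{-1/5}$ of $x_0$ are $O(\ell^2n^{-2/5})$. The chord argument of Lemma 4 shows that its slopes on $|x-x_0|\le n^{-1/5}$ are $O(\ell^2n^{-1/5})$. Averaging $\hat m_j-\tilde m_j$ over the observations within $h=n^{-1/5-1/26}$ of $x_0$ now gives
$$|\hat m_j(x_0)-\tilde m_j(x_0)|=O_P\big(n^{-7/13}h^{-1/2}+h\ell^2n^{-1/5}\big)=o_P(n^{-2/5}).\qquad∎$$

### Proof of Theorem 2

Under $H_0$ we have $\tilde m_d=\Delta_d=\Pi_d\boldsymbol\epsilon-\bar\epsilon$, and (S3) holds with $h_i=\min(i,n+1-i)$. Hence

$$\|\tilde m_d\|_1=O_P(n^{-1/2}),\qquad n\|\tilde m_d\|^2=O_P(\ell),\qquad\sum_i|\tilde m_{d,i}|^3=O_P(1).\tag{S10}$$

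*Reduction to the oracle.* Apply (S9) to the full model and to the model with $d-1$ components. The oracle fits of the nuisance components are the same in both. Subtracting, and using $\langle\boldsymbol\epsilon^\circ,\tilde m_d\rangle=\|\tilde m_d\|^2$, we obtain
$$RSS_0-RSS_1=n\|\tilde m_d\|^2-2n\sum_{k<d}\langle\tilde m_d,\Delta_k\rangle+O_P(1).$$
The middle term is $O_P(1)$ by (S7) and (S10). The expansion of $2\lambda_n$ follows from the second part of (S9).

*The oracle limit.* We use a classical description of the convex minorant of a random walk with i.i.d. continuous steps, which goes back to Sparre Andersen and Spitzer (see Abramson and Pitman 2011). The unordered pairs (length, increment) of its faces are distributed as the pairs $(\#\mathcal A,\sum_{i\in\mathcal A}\epsilon_i)$. Here $\mathcal A$ ranges over the cycles of an independent uniform permutation. Thus
$$n\|\Pi_d\boldsymbol\epsilon\|^2\overset d=\sum_{\mathcal A}\frac{(\sum_{i\in\mathcal A}\epsilon_i)^2}{\#\mathcal A}.$$
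Both sides are continuous in the errors, so the identity extends to error laws with atoms.

The numbers $N_k$ of cycles of length $k$ can be coupled with independent Poisson variables $Z_k$ of mean $1/k$ so that $E\sum_{k\le n}|N_k-Z_k|$ is bounded (Arratia, Barbour and Tavaré 1992). Each cycle contributes a term of mean $\sigma^2$. So, up to $O_P(1)$, the sum is compound Poisson with $r$th cumulant
$$\sum_{k\le n}k^{-1}E\{(\epsilon_1+\dots+\epsilon_k)^2/k\}^r.$$
For $r=1,2,3$ these cumulants are $\sigma^2\ell+O(1)$, $3\sigma^4\ell+O(1)$ and $O(\ell)$. The jumps are nonnegative, so the third cumulant controls the remainder in the logarithm of the characteristic function. Asymptotic normality follows. Finally, $n\|\tilde m_d\|^2=n\|\Pi_d\boldsymbol\epsilon\|^2-n\bar\epsilon^2$, and $n\bar\epsilon^2=O_P(1)$.

*The LF statistic.* Let $\hat m_k^0$ be the null fits. Then $\hat y^1-\hat y^0=\tilde m_d+v$, where
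$$v=(\hat m_d-\tilde m_d)+\sum_{k<d}(\hat m_k-\hat m_k^0).$$
Each summand has norm $O_P(n^{-1/2})$ by Theorem 1(i). Lemma 4(b) and (S10) give $n\langle\tilde m_d,\hat m_k-\hat m_k^0\rangle=O_P(1)$.

By Theorem 1(ii) and the sup-norm contraction property, $\hat m_d-\tilde m_d$ is the sum of a vector with $\|\cdot\|_\infty=O_P(n^{-1/2})$ and a vector with $\|\cdot\|=O_P(n^{-7/13})$. With (S10), this gives $n\langle\tilde m_d,\hat m_d-\tilde m_d\rangle=O_P(1)$. Therefore
$$n\|\hat y^1-\hat y^0\|^2=n\|\tilde m_d\|^2+O_P(1),\qquad\sum_i|\hat y_i^1-\hat y_i^0|^3=O_P(1).$$
By Assumption 5, $|L(z)-Mz^2|\le C_R|z|^3$ on each interval $[-R,R]$. The claim about $q_n$ follows. ∎

### Proof of Theorem 3

Index by $X_d$-rank, and write $\Pi=\Pi_d$ and $\delta(z)=\Pi z-\Pi_\theta z$.

*Step 1: the constraint acts locally.* Let $z$ be any vector with $\|z-\mathbf m_d\|_*\le\ell^C$, and put $f=\Pi z$. For $g\in K_d$, summation by parts gives

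$$n\|z-g\|^2-n\|z-f\|^2=n\|g-f\|^2+2\sum_iG_i(g_{i+1}-g_i).\tag{S11}$$

By Lemma 1, the averages of $f$ and $\mathbf m_d$ over intervals of length $n^{-1/4}$ near $x_0$ differ by $o(n^{-1/4})$. Since $m_d'(x_0)>0$, some level set of $f$ with value above $\theta$ ends in $(x_0,x_0+5n^{-1/4}]$. Likewise, some level set with value below $\theta$ begins in $[x_0-5n^{-1/4},x_0)$. Let $W$ be the interval of indices from that beginning to that end. Then $\#W\le Cn^{3/4}$.

Given $g\in K_\theta$, replace it by $f$ outside $W$, and clip it to $[\min_Wf,\max_Wf]$ inside $W$. The result still lies in $K_\theta$. Clipping reduces both the increments of $g$ and its distance to $f$. Also, $G$ vanishes at the two edges of $W$ and at all jumps of $f$. So (S11) gives

$$T_\theta(z)\le n\|(g-f)1_W\|^2+2\sum_iG_i(g_{i+1}-g_i)\qquad\text{for all }g\in K_\theta.\tag{S12}$$

Taking $g=\Pi_\theta z$ and comparing with (S11), we see that $\delta(z)$ vanishes outside $W$.

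We next bound $T_\theta(z)$, which is zero if $f\in K_\theta$. Otherwise suppose, by symmetry, that $f$ exceeds $\theta$ at some $X_{id}\le x_0$. Put $v_i=(f_i-\theta)_+1\{X_{id}\le x_0\}$. Then $f-v\in K_\theta$, and $m_d\le\theta$ on the support of $v$. By (S2),
$$T_\theta(z)\le2\sum_i(z-\mathbf m_d)_iv_i-\sum_iv_i^2\le\ell^C.$$
Together with (S11) and the size of $W$, this yields

$$n\|\delta(z)\|^2\le T_\theta(z)\le\ell^C,\qquad\|\delta(z)\|_1\le\ell^Cn^{-5/8},\qquad\delta(z)\in\mathcal G_d.\tag{S13}$$

*Step 2: from oracle data to partial residuals.* Let $\hat z=\mathbf z_d^\circ-w_d$, with $w_d$ and $b_d$ as in the proof of Theorem 1(ii). Then $\hat m_d=\Pi\hat z$.

Apply Lemma 3 with $u=1_I/\sqrt{\#I}$ and $v=\hat m_k-\mathbf m_k^\circ$. By Lemma 4(a), we get $\|w_d-b_d\|_*\le\ell^C$ with probability tending to one. Since $\|b_d\|_*=O_P(1)$, Step 1 applies at every point of the segment from $\mathbf z_d$ to $\hat z-s$, for every constant $|s|\le n^{-1/2}$.

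The derivative of $T_\theta$ at $z$ in direction $v$ is $2n\langle\delta(z),v\rangle$. By (S13) and Lemma 4(b), uniformly in $s$,

$$|T_\theta(\hat z-s)-T_\theta(\mathbf z_d)|\le\ell^Cn^{3/8}\big(|\bar{\mathbf z}_d|+|s|+\|b_d\|_\infty\big)+2dn^{-1/13}=o_P(1).\tag{S14}$$

*Step 3: upper bound.* By (S13), the mean of $\Pi_\theta(\hat z-s)$ is $-s+o(n^{-1/2})$. It is continuous in $s$, so it vanishes for some $|s|\le n^{-1/2}$. For this $s$, the vector $g=\Pi_\theta(\hat z-s)$ is feasible in the constrained problem. Keeping the other components at $\hat m_k$, we get
$$RSS_\theta\le n\|\hat z-g\|^2\le n\|\hat z-s-g\|^2=RSS_1+T_\theta(\hat z-s).$$

*Step 4: lower bound.* Write a constrained minimizer as $\hat m_j+D_j$, $j=1,\dots,d$, and let $\hat\epsilon=\hat z-\hat m_d$. Then
$$RSS_\theta-RSS_1=n\Big\|\sum_jD_j\Big\|^2-2n\sum_j\langle\hat\epsilon,D_j\rangle,$$
and $\langle\hat\epsilon,D_j\rangle\le0$ for every $j$ by (3).

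By Step 3, $n\|\sum_jD_j\|^2\le\ell^C$. This implies $|D|\le\ell^{C'}n^{-1/2}$ for a large constant $C'$. Otherwise we could scale $D$ down to that radius, which keeps each $\hat m_j+D_j$ in $K_j$, and contradict Lemma 4(c).

Let $W$ be the window of Step 1 for $\hat z$. Restricting the norm to $W$ and using Lemma 4(b), we obtain
$$n\Big\|\sum_jD_j\Big\|^2\ge n\|D_d1_W\|^2+2n\sum_{k<d}\langle D_d1_W,D_k\rangle\ge n\|D_d1_W\|^2-o_P(1),$$
because $\|D_d1_W\|_1\le\ell^Cn^{-5/8}$. With $g=\hat m_d+D_d$, we also have $-n\langle\hat\epsilon,D_d\rangle=\sum_iG_i(g_{i+1}-g_i)$. Now (S12) gives
$$RSS_\theta-RSS_1\ge T_\theta(\hat z)-o_P(1).$$

Steps 2–4 show that $RSS_\theta-RSS_1=T_\theta(\mathbf z_d)+o_P(1)$. The theorem follows from (S9) and (S13). ∎

### Proof of Theorem 4

*(i)* The vector $\mathbf y_0=\mathbf y-\mathbf m_d$ follows the null model, and we apply the lemmas to that model. Since $K_d+\mathbf m_d\subset K_d$, we have $RSS_1(\mathbf y)\le RSS_1(\mathbf y_0)$. The function $\varphi(t)=RSS_0(\mathbf y_0+t\mathbf m_d)$ is convex.

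Fix $0<u'<u$ and put $s_n=u'\sigma^2\sqrt{3\ell}$. By (6), the boundedness of $m_d$ and Chebyshev's inequality, $n\|\mathbf m_d^\circ\|^2\ge s_n$ with probability tending to one. Choose $t\in(0,1]$ so that $g=t\mathbf m_d^\circ$ has $n\|g\|^2=s_n$. Then $g$ depends only on the design and belongs to the class $\mathcal G_d$ of the null model.

Put $r=\boldsymbol\epsilon^\circ-\sum_{k<d}\Delta_k$. By (S7), $|\langle r,g\rangle|\le O_P(n^{-1/2})\|g\|+o_P(n^{-1})$. For feasible $D=(D_k)_{k<d}$ with $|D|\le\ell n^{-1/2}$, Lemma 4(c) and (S8) give
$$\Big\|r+g-\sum_kD_k\Big\|^2-\|r\|^2\ge\kappa(\|g\|^2+|D|^2)-O_P(n^{-1/2})(\|g\|+|D|)-o_P(n^{-1}).$$
The left side is $O_P(\sqrt\ell/n)$ at $D=0$ and is at least $c\ell^2/n$ on the boundary of the ball. So the minimum over all feasible $D$ is attained inside the ball.

Since $\varphi(0)\le n\|r\|^2$, we obtain $\varphi(t)\ge\varphi(0)+\kappa s_n\{1-o_P(1)\}$. By convexity, the same lower bound holds for $\varphi(1)$. Hence
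$$2\lambda_n(\mathbf y)\ge2\lambda_n(\mathbf y_0)+\kappa u'\sqrt{3\ell}-o_P(\sqrt\ell).$$
Apply Theorem 2 and let $u'\uparrow u$.

*(ii)* Let $J$ be the largest integer with $4^J\le\sqrt n$. For $l\le J$, put
$$\phi_l(x)=2^ln^{-1/2}1\{x>1-4^{-l}\}.$$
Take the regression function $g(X_d)=\sum_l\xi_l\phi_l(X_d)$, where the $\xi_l$ are i.i.d. Bernoulli with mean $\pi=\eta J^{-1/2}$ and $0<\eta\le1$. The intercept absorbs the mean of $g$.

We have $0\le g\le2n^{-1/4}$. Nondecreasing functions have nonnegative covariances, so
$$n\operatorname{var}g(X_d)\ge\tfrac34\sum_l\xi_l\ge\tfrac12\eta\sqrt J$$
with prior probability tending to one.

Let $g'$ be an independent copy of $g$. The likelihood ratio of the mixture has second moment
$$E\Big(\int e^{gg'}\Big)^n\le E\exp\Big(2\sum_{l,l'}\xi_l\xi'_{l'}2^{-|l-l'|}\Big)\le E\exp\Big(C\pi\sum_l\xi_l\Big)\le e^{C'\eta^2}.$$
The second step integrates out $\xi'$ and uses $\sum_l2^{-|l-l'|}\le3$. For small $\eta$, the mixture is therefore within $\beta-\alpha$ of the null in total variation. Take $u$ to be a small multiple of $\eta$. ∎

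### Proof of Theorem 5

*The model.* Choose $1<q<1/(\gamma+1/2)$. Partition $(0,1)$ into consecutive intervals $I_l=(t_{l-1},t_l]$, $l\ge1$, with lengths $u_l$ proportional to $l^{-q}$. On $I_l$ define
$$g(x)=t_l,\qquad a(x)=-\tfrac12u_l^\gamma\sin\{2\pi(x-t_{l-1})/u_l\}.$$
Let $Y=g(X_1)+\epsilon$, and let $(X_1,X_2)$ have density $1-a(x_1)(2x_2-1)$. This density has uniform marginals, lies between $1/2$ and $3/2$, and is Hölder continuous of order $\gamma$. Assumption 2 holds with $\kappa=1/2$.

*Reduction to a linear functional.* Extend the null fit $\Pi_1\mathbf y$ to a nondecreasing function $f$ with the same range, and let $\hat\epsilon=\mathbf y-\Pi_1\mathbf y$. Put $\phi=(2X_{i2}-1)_{i\le n}$. Adding a nonnegative multiple of $\phi$ to the null fit shows that
$$RSS_0-RSS_1\ge n\langle\hat\epsilon,\phi\rangle_+^2.$$
Given the first covariate and the errors, the $\phi_i$ are independent with means $-a(X_{i1})/3$. Since $\|\hat\epsilon\|\le\|\boldsymbol\epsilon\|$,
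$$3\langle\hat\epsilon,\phi\rangle=\frac1n\sum_i(f-g)(X_{i1})\,a(X_{i1})+O_P(n^{-1/2}).$$

Let $A(x)=\int_0^xa$. Its empirical version differs from it by $O_P(n^{-1/2})$ uniformly in $x$. The function $f-g$ has supremum and variation $O_P(\sqrt\ell)$, and $\int ga=0$. Integration by parts therefore gives

$$3\langle\hat\epsilon,\phi\rangle=\int(-A)\,df+O_P(\sqrt{\ell/n}).\tag{S15}$$

Here $-A\ge0$ everywhere, and $-A\ge u_l^{1+\gamma}/(4\pi)$ on the middle half of $I_l$.

*The fit rises inside many flat pieces.* Let $N=\lfloor n^{1/(4q)}\rfloor$, so that $u_l\ge cn^{-1/4}$ for $l\le N+1$. For $l\le N$, let $s$ be the first observation after the midpoint of $I_l$, and let $i$ be the last observation in its third quarter. Let $\mathcal E_l$ be the event that
$$\sum_{[s,v]}\epsilon\ge2\sqrt{nu_l}\quad\text{for every observation }v\ge i\text{ in }I_l,$$
and that the mirror-image condition, with reversed sign, holds in the left half.

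Given the design, these events are independent. By Donsker's theorem, their probabilities are bounded away from zero. So at least $cN$ of them occur, with probability tending to one.

On $\mathcal E_l$, suppose that $v$ lies $k$ places beyond $I_l$. Since $\ell/u_{l+1}=o(\sqrt{nu_l})$,
$$\sum_{[s,v]}(Y-t_l)\ge2\sqrt{nu_l}+ku_{l+1}-C\sqrt{k\ell}\ge\sqrt{nu_l}+ku_{l+1}/2.$$
The sum has at most $nu_l+k$ terms, and $u_{l+1}/2\ge(nu_l)^{-1/2}$ for large $n$. The max–min formula now shows that $f\ge t_l+(nu_l)^{-1/2}$ at the three-quarter point of $I_l$. Symmetrically, $f\le t_l-(nu_l)^{-1/2}$ at the quarter point. Hence
$$\int(-A)\,df\ge cn^{-1/2}\sum_{l\le N}1_{\mathcal E_l}\,u_l^{\gamma+1/2}\ge cn^{-1/2}N^{1-q(\gamma+1/2)}.$$

*Conclusion.* The exponent of $N$ is positive. By (S15), $RSS_0-RSS_1\ge n^{2c}$ with probability tending to one, for some $c\in(0,1/2)$. Since $RSS_1\le n\|\boldsymbol\epsilon\|^2$, it follows that $\lambda_n\ge n^c$.

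The residual of the full fit is orthogonal to $\hat m_2$, so $RSS_0\le RSS_1+n\|\hat m_2\|^2$. The bound $n\|\tilde m_2\|^2=O_P(\ell)$ in (S10) does not use the smoothness of the design. Therefore $n\|\hat m_2-\tilde m_2\|^2\ge n^c$ with probability tending to one. ∎
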